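\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\def\ra{\rightarrow}
\def\lra{\leftrightarrow}
\def\m{\mathcal}
\def\cp{\preccurlyeq}
\def\all{\circledast}
\def\some{\circledcirc}
\newcommand{\iP}{\mathrm{iPUC}}
\newcommand{\iV}{\mathrm{iPUC}^{V}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{The Finite Basis Problem for Constructive Counterfactuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classically, every sentence of PUC-Logic, a language that quantifies over Lewis' nested neighbourhoods, can be rewritten with one modal connective, comparative possibility. We determine what is left of this over each intermediate logic $L$, reading the labels as quantifiers of intuitionistic predicate logic. A finite basis of connectives exists if and only if $L$ is classical, even when arbitrary automorphism-invariant connectives are admitted. With the connexity axioms added, a finite basis of PUC-definable connectives exists if and only if $L$ is tabular. Over intuitionistic logic, with or without connexity, the variable-free theorems cannot be axiomatized by schemata and truth-preserving schematic rules in a bounded number of letters.
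\end{abstract}

\section*{Introduction}

A speaker may compare several possibilities at once without being able to compare them in pairs. Consider this exchange about three absent guests:

\begin{itemize}
\item[--] (Marta) Stray far enough from the facts to allow for Rui's coming, and far enough to allow for Lia's, and you have strayed far enough to allow for Bento's.
\item[--] (Caio) Then whose coming is at least as far-fetched as Bento's: Rui's or Lia's?
\end{itemize}

\noindent In Lewis' theory \cite{Lewis}, Marta has asserted just the disjunction of the two answers, because the neighbourhoods of a world are nested. Arguments of this kind are the reason why one connective, comparative possibility $\cp$, suffices for the theory. Nesting itself is then captured by one axiom, CONNEX: $(\alpha\cp\beta)\vee(\beta\cp\alpha)$; see \cite[Proposition 3.10]{DG22}. Constructively, however, Marta may have a proof of her claim and no answer for Caio.

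Fernandes, Haeusler and Pereira decomposed Lewis' connectives into quantifiers over neighbourhoods and worlds, obtaining PUC-Logic \cite{PUC}. In \cite{iPUC} they removed the classical absurd rule, which gives the system $\iP$, and restored connexity by new rules, which gives $\iV$. Their aim was to show that Lewis' analysis can do without classical logic, and they derived his axioms in $\iV$. This leaves two questions. Does some finite stock of connectives still express what can be said about the neighbourhoods? Do finitely many axiom schemata still capture their nesting?

We answer both, with the labels read as quantifiers of intuitionistic predicate logic (definition \ref{systems}). Write $\iP(L)$ and $\iV(L)$ for the two systems over an intermediate propositional logic $L$.

\begin{enumerate}
\item $\iP(L)$ has a finite basis of connectives if and only if $L$ is classical. For every other $L$ and every $k\geq1$, some sentence with $k+1$ atoms cannot be defined from all connectives of arity at most $k$ together. A connective here may be any operation on propositions that respects automorphisms (theorem \ref{first}).
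\item $\iV(L)$ has a finite basis of connectives definable in the PUC language if and only if $L$ is tabular, that is, the logic of a finite Heyting algebra (theorem \ref{second}).
\item In the variable-free language, no system between $\iP$ and $\iV$ is axiomatized by schemata and truth-preserving schematic rules in a bounded number of letters. In particular, finitely many of them never suffice (theorem \ref{third}).
\end{enumerate}

Earlier work on intuitionistic conditionals fixes the primitives in advance. Weiss \cite{Weiss} and Ciardelli and Liu \cite{CL} use \emph{would}. Olkhovikov \cite{Olk} and Dalmonte and Girlando \cite{DG25} add \emph{might}, the two being no longer interdefinable, and \cite{DG25} proposes Lewis' logics as a next step. The first result shows that, for nested neighbourhoods, this process of adding primitives never reaches the whole PUC language. Defining a constructive modal logic through predicate logic is Simpson's method \cite{Simpson}. It was applied to conditionals in \cite{Olk} and to neighbourhoods without nesting by de Groot \cite{dG25}.

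Some ideas in the proofs have known sources. The sentences of section 1 resemble the modalities of instantial neighbourhood logic \cite{INL}, a classical logic without nesting whose fragments are studied in \cite{dG22}. Lower bounds against all operations of a given arity are familiar from generalized quantifiers \cite{Hella}. Section 3 uses variants of the Rieger--Nishimura ladder, and its strategy of comparing two structures on formulas with few letters is the one used for Medvedev's logic in \cite{MSS}.

\begin{definition}
The \emph{sentences} $\alpha$, evaluated at worlds, and the \emph{conditions} $\theta$, evaluated at neighbourhoods, are given by
\[
\alpha::=p\mid\bot\mid\alpha\wedge\alpha\mid\alpha\vee\alpha\mid\alpha\ra\alpha\mid\theta^{\all}\mid\theta^{\some},
\qquad
\theta::=\bot\mid\theta\wedge\theta\mid\theta\vee\theta\mid\theta\ra\theta\mid\alpha^{\ast}\mid\alpha^{\bullet}.
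\]
These are the variable-free formulas, $\boldsymbol S_n$ and $\boldsymbol S_w$, of \cite{iPUC}. We define $\neg$, $\top$ and $\lra$ as usual, and $\beta\cp\alpha$ as $(\alpha^\bullet\ra\beta^\bullet)^\all$.
\end{definition}

\begin{definition}\label{systems}
Take a predicate language with sorts for worlds and neighbourhoods, a predicate $p(w)$ for each atom, and relations $v\in N$ and $R(w,N)$, the latter read as ``$N$ is a neighbourhood of $w$''. The translation into it commutes with the propositional connectives and has the clauses
\begin{align*}
\theta^\all(w)&=\forall N\,(R(w,N)\ra\theta(N)), & \alpha^\ast(N)&=\forall v\,(v\in N\ra\alpha(v)),\\
\theta^\some(w)&=\exists N\,(R(w,N)\wedge\theta(N)), & \alpha^\bullet(N)&=\exists v\,(v\in N\wedge\alpha(v)).
\end{align*}
Let $L$ be an intermediate logic, possibly intuitionistic or classical logic. A sentence or condition is a theorem of $\iP(L)$ if its translation follows in intuitionistic predicate logic from the universal closures of the first-order instances of theorems of $L$ and of
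\[
\exists v\,(v\in N),\qquad R(w,N)\wedge R(w,M)\ra N\subseteq M\vee M\subseteq N.
\]
Here $N\subseteq M$ abbreviates $\forall v\,(v\in N\ra v\in M)$. For $\iV(L)$ we also assume, at all worlds and for all sentences $\alpha,\beta$,
\begin{equation}\tag{CONNEX}
(\alpha^\bullet\ra\beta^\bullet)^\all\vee(\beta^\bullet\ra\alpha^\bullet)^\all,
\qquad
(\alpha^\ast\ra\beta^\ast)^\all\vee(\beta^\ast\ra\alpha^\ast)^\all .
\end{equation}
We omit $L$ when it is intuitionistic logic.
\end{definition}

This is our reading of the deductive systems of \cite{iPUC}. Rules 33, 34, 37 and 38 of that paper make its labels for testimonials and believers abbreviations for $(\alpha^\bullet\ra\theta)^\all$ and $(\alpha^\ast\ra\theta)^\all$. Rules 35 and 39 then become CONNEX. Our undefinability and underivability results come from countermodels, so they also apply to any weaker calculus. We do not use the models of \cite{iPUC}, in which accessibility preserves the system of neighbourhoods. Those models validate excluded middle for every sentence $\theta^\all$ or $\theta^\some$.

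\begin{definition}
A \emph{frame} is a partially ordered set of \emph{stages}, with sets of worlds and neighbourhoods and relations $R$ and $\in$ at each stage, all increasing along the order. A \emph{proposition} is a set of pairs $(s,w)$, with $w$ a world at stage $s$, that is upward closed in $s$. A \emph{model} is a frame with a proposition for each atom, and forcing is the usual one \cite{vanDalen}. A model of one of our systems is a model that forces its axioms. An \emph{automorphism} of a frame consists of permutations of the stages, the worlds and the neighbourhoods that preserve and reflect all its structure.
\end{definition}

\begin{definition}
A \emph{connective} of arity $k$ assigns to each frame a $k$-ary operation on its propositions that commutes with its automorphisms. A \emph{PUC connective} is one defined by a sentence in $k$ atoms. A \emph{$\m C$-formula} is built from atoms and $\bot$ with $\wedge,\vee,\ra$ and the connectives in $\m C$. The set $\m C$ is a \emph{basis} for a system if every sentence is equivalent, in all models of the system, to some $\m C$-formula.
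\end{definition}

Every first-order or higher-order truth condition in $R$, $\in$ and $k$ predicates of worlds defines a connective. For PUC connectives, equivalence in all models is provable equivalence, by Kripke's completeness theorem.

\section{Bases for iPUC}

We begin with the classical case, which is essentially Lewis' argument.

\begin{lemma}\label{classical}
If $L$ is classical, then $\iP(L)$ proves CONNEX and has the basis $\{\cp\}$.
\end{lemma}

\begin{proof}
If both disjuncts of an instance of CONNEX failed, the two counterexamples would be neighbourhoods neither of which includes the other.

For the basis, we use induction on sentences. Classically $\theta^\all$ is $\neg((\neg\theta)^\some)$ and $\alpha^\ast$ is $\neg((\neg\alpha)^\bullet)$, and both $\some$ and $\bullet$ distribute over disjunction. By disjunctive normal form it is enough to treat
\[
(\alpha_1^\bullet\wedge\dots\wedge\alpha_r^\bullet\wedge\neg(\beta^\bullet))^\some ,
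\]
where $r\geq1$ because we may add the conjunct $\top^\bullet$. This sentence implies $\bigwedge_i\neg(\beta\cp\alpha_i)$. Conversely, each $\neg(\beta\cp\alpha_i)$ provides a neighbourhood with an $\alpha_i$-world and no $\beta$-world, and the largest of these is a witness.
\end{proof}

For the other logics we build one frame for each $k\geq 1$. Its neighbourhoods appear one at a time, and each new one is small while all the older ones have grown to contain every world. Nesting then places no constraint on how the initial extensions overlap. We arrange these extensions in a very symmetric tree.

Fix $k\geq1$ and put $m=2^k+1$. Let $T$ be a bipartite tree whose vertices on one side, the \emph{worlds}, have countably infinite degree, and whose vertices on the other side, the \emph{blocks}, have degree $m$. Let $\m W$ be the set of worlds. We identify a block with its set of $m$ adjacent worlds. A \emph{flag} is a pair $(w,B)$ with $B$ a block and $w\in B$. There are countably many flags, so we can label each rational $q$ with a flag $(w_q,B_q)$ in such a way that every flag labels a dense set.

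\begin{definition}
The frame $\m F$ has the ordered set $\mathbb Q$ as its stages and $\m W$ as its worlds at every stage. Its neighbourhoods are the following.
\begin{itemize}
\item For each world $w$, a neighbourhood $O_w$ of $w$, present at all stages, whose only member is $w$.
\item For each $q\in\mathbb Q$, a neighbourhood $N_q$ of $w_q$, present at the stages $s\geq q$. Its set of members is $B_q$ at stage $q$ and $\m W$ at every later stage.
\end{itemize}
\end{definition}

The neighbourhoods are inhabited. They are nested, since $O_{w_q}\subseteq N_q\subseteq N_r$ is forced from stage $q$ on whenever $r<q$. The frame also meets two further conditions of Lewis. It is \emph{centered}: each world belongs to all its neighbourhoods and is the only member of one of them. It is \emph{uniform}: at each stage the neighbourhoods of every world have the same union, namely $\m W$.

\begin{lemma}\label{auto}
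Let $s,t\in\mathbb Q$.
\begin{enumerate}[(a)]
\item For every automorphism $g$ of $T$, some automorphism of $\m F$ acts as $g$ on worlds and sends $s$ to a stage $s'\leq t$.
\item If $r<s$ and $r<t$, some automorphism of $\m F$ fixes all worlds and all neighbourhoods present at $r$, and sends $s$ to a stage $s'$ with $r<s'\leq t$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the back-and-forth argument, two nonempty open intervals of $\mathbb Q$, labelled by the same countable set with every label dense, have a label-preserving order isomorphism.

For (a), choose $s'\leq t$ with label $(gw_s,gB_s)$. Apply this fact on each side of $s$ and $s'$, after composing the first labelling with $g$. We obtain an order automorphism $h$ such that $h(s)=s'$ and $h(q)$ has label $(gw_q,gB_q)$ for all $q$. Send $O_w$ to $O_{gw}$ and $N_q$ to $N_{h(q)}$.

For (b), take $g$ to be the identity and choose $s'\in(r,t]$ with the label of $s$. Let $h$ be the identity on $(-\infty,r]$, and argue as before inside $(r,\infty)$.
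\end{proof}

\begin{lemma}\label{three}
If the values of the atoms do not depend on the stage, a model on $\m F$ is a model of $\iP(L)$ for every non-classical $L$.
\end{lemma}

\begin{proof}
Some Heyting algebra that validates $L$ has an element $d=a\vee\neg a\neq1$. Since $\neg d=0$, the set $\{0,d,1\}$ is a subalgebra. So $L$ is valid in the three-element chain.

Let $\varphi$ be a first-order formula with parameters present at stage $r$, and let $s,t>r$. The automorphism of lemma \ref{auto}(b) preserves the valuation and the parameters. So, if $s$ forces $\varphi$, then $s'$ does, and by persistence $t$ does. The set of stages $\geq r$ that force $\varphi$ is therefore $\emptyset$, $(r,\infty)$ or $[r,\infty)$. These sets form a three-element subalgebra of the algebra of upsets of $[r,\infty)$. Hence $r$ forces every instance of every theorem of $L$.
\end{proof}

\begin{definition}
A colouring $c:\m W\to K$, with $K$ finite, is \emph{rich} if, for every world $u$ and every multiset $\mu$ of $m-1$ elements of $K$, there are infinitely many blocks containing $u$ whose other members have the colours $\mu$.
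\end{definition}

\begin{lemma}\label{rich}
If $c,c':\m W\to K$ are rich and $c(u)=c'(u')$, there is an automorphism $g$ of $T$ with $g(u)=u'$ and $c'\circ g=c$.
\end{lemma}

\begin{proof}
Root one copy of $T$ at $u$ and another at $u'$, and define $g$ by induction on the distance from the root. Suppose that the worlds $x$ and $x'$ have been matched. All but at most one of the blocks containing $x$ are children of $x$, and likewise for $x'$. So, for each $\mu$, both have countably infinitely many child blocks whose other members have the colours $\mu$. Match these blocks bijectively, and then match their other members according to colour.
\end{proof}

Given a colouring by $\{0,\dots,m\}$, call a block \emph{critical} if its members have exactly the colours $1,\dots,m$.

\begin{lemma}\label{two}
There are surjective colourings $c_0,c_1:\m W\to\{0,\dots,m\}$ such that:
\begin{enumerate}[(a)]
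\item $c_0$ has no critical block, and $c_1$ is rich;
\item for every surjection $f:\{0,\dots,m\}\to K$ with $|K|\leq2^k$, both $f\circ c_0$ and $f\circ c_1$ are rich.
\end{enumerate}
\end{lemma}

\begin{proof}
Root $T$ at a world and give it colour $0$. Once a world has been coloured, colour the other members of its child blocks so that every permitted multiset is used infinitely often. For $c_1$ all multisets are permitted. For $c_0$ we permit those that do not make the block critical. All colours occur in the blocks containing the root, and (a) holds.

Clearly $f\circ c_1$ is rich. Since $m>2^k$, there are distinct $a,b\in\{1,\dots,m\}$ with $f(a)=f(b)$. Take a world $u$ and a multiset $\mu$ of $m-1$ elements of $K$, and lift $\mu$ along $f$ to a multiset $\nu$. Suppose that $\nu$ is not permitted at $u$ for $c_0$. Then one of $a,b$ occurs in $\nu$, and we replace it by the other. The image under $f$ is still $\mu$, and the block now has a repeated colour, so the new multiset is permitted. Thus $f\circ c_0$ is rich.
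\end{proof}

\begin{theorem}\label{first}
For an intermediate logic $L$, the following are equivalent:
\begin{enumerate}[(a)]
\item $L$ is classical;
\item $\iP(L)$ proves CONNEX;
\item $\{\cp\}$ is a basis for $\iP(L)$;
\item $\iP(L)$ has a finite basis;
\item $\iP(L)$ has a basis of bounded arity.
\end{enumerate}
Moreover, if $L$ is not classical, then for each $k\geq1$ some sentence with $k+1$ atoms is not definable from the connectives of arity at most $k$, even over the centered and uniform models of $\iP(L)$.
\end{theorem}

\begin{proof}
By lemma \ref{classical}, (a) implies (b) and (c), and (c)$\Rightarrow$(d)$\Rightarrow$(e) is trivial. Let $L$ be non-classical. We prove the last assertion, which refutes (e), and then we refute (b).

Since $m+1\leq2^{k+1}$, we can choose distinct truth assignments to $p_0,\dots,p_k$, one for each colour $0,\dots,m$. Let $\sigma_i$ be the conjunction of literals that describes the $i$-th assignment. For $e=0,1$, let $\m M_e$ be the model on $\m F$ in which each world $u$ carries the assignment of colour $c_e(u)$ at all stages, the other atoms being false. By lemma \ref{three}, both are models of $\iP(L)$.

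Let $\m C$ be any set of connectives of arity at most $k$. We claim that for every $\m C$-formula $\varphi$ there is one set $C\subseteq\{0,\dots,m\}$ such that
\begin{equation}\label{inv}
\text{for both $e=0$ and $e=1$, the value of $\varphi$ in $\m M_e$ is }\mathbb Q\times c_e^{-1}(C).
\end{equation}
This is clear for atoms and $\bot$, and the propositional connectives act on such values as Boolean operations on $C$. Let $\varphi=G(\varphi_1,\dots,\varphi_j)$ with $G\in\m C$, and let $C_1,\dots,C_j$ be given by the induction hypothesis. Put $f(i)=\{l\mid i\in C_l\}$. The range of $f$ has at most $2^k$ elements.

Suppose that $\varphi$ holds at $(s,u)$ in $\m M_e$, and that $f(c_e(u))=f(c_{e'}(u'))$, where $e'$ may equal $e$. Let $t$ be any stage. By lemmas \ref{rich} and \ref{two}, some automorphism $g$ of $T$ has $g(u)=u'$ and $f\circ c_{e'}\circ g=f\circ c_e$. Extend it to $\m F$ by lemma \ref{auto}(a). The extension maps the value of each $\varphi_l$ in $\m M_e$ onto its value in $\m M_{e'}$. As $G$ commutes with it, $\varphi$ holds in $\m M_{e'}$ at $(s',u')$ for some $s'\leq t$, and hence at $(t,u')$. So the truth of $\varphi$ at $(s,u)$ in $\m M_e$ depends only on $f(c_e(u))$. This proves (\ref{inv}).

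Now consider
\[
\kappa=(\sigma_1^\bullet\wedge\dots\wedge\sigma_m^\bullet\ra\sigma_0^\bullet)^\all .
\]
At any stage, the members of a neighbourhood form a singleton, a block or $\m W$. In $\m M_0$ only $\m W$ contains all the colours $1,\dots,m$, and it also contains colour $0$. So $\kappa$ holds everywhere in $\m M_0$. In $\m M_1$ a world $w$ of colour $1$ lies in a critical block $B$. The flag $(w,B)$ labels arbitrarily late stages, so $\kappa$ fails at $w$. Thus $\kappa$ does not satisfy (\ref{inv}), and it is equivalent to no $\m C$-formula.

Finally, in $\m M_1$ a world of colour $0$ lies in a block with set of colours $\{0,1\}$ and in one with set of colours $\{0,2\}$. It therefore satisfies neither $\sigma_1\cp\sigma_2$ nor $\sigma_2\cp\sigma_1$, and (b) fails.
\end{proof}

The case $k=2$ already gives a ternary PUC connective that cannot be defined from any collection of binary conditionals, whatever their truth conditions.

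\section{Bases in the Presence of CONNEX}

The models of the previous section refute CONNEX, so they say nothing about $\iV(L)$. Connexity does move the dividing line.

\begin{lemma}\label{tabular}
If $L$ is the logic of a Heyting algebra $H$ with $h$ elements, then $\iV(L)$ has a finite basis of PUC connectives of arity at most $4h$.
\end{lemma}

\begin{proof}
Up to equivalence in $L$ there are finitely many propositional formulas $t$ in $4h$ variables, since each is determined by its function on $H$. Let $\m C$ consist of the connectives
\[
t(p_1^\bullet,\dots,p_{2h}^\bullet,q_1^\ast,\dots,q_{2h}^\ast)^\all
\quad\text{and}\quad
t(p_1^\bullet,\dots,p_{2h}^\bullet,q_1^\ast,\dots,q_{2h}^\ast)^\some ,
\]
with one $t$ from each equivalence class. By induction on sentences it is enough to express $\theta^\all$ and $\theta^\some$ when $\theta$ is a propositional combination of $\alpha_1^\bullet,\dots,\alpha_r^\bullet,\alpha_1^\ast,\dots,\alpha_r^\ast$ and the $\alpha_i$ are $\m C$-formulas.

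An \emph{arrangement} $\rho$ is a listing $x_1,\dots,x_r$ of the $\alpha_i^\bullet$ together with a listing $y_1,\dots,y_r$ of the $\alpha_i^\ast$. Put
\[
\Gamma_\rho=\bigwedge_{i<r}\big((x_i\ra x_{i+1})\wedge(y_i\ra y_{i+1})\big).
\]
Since $\all$ distributes over conjunction, $\Gamma_\rho^\all$ is equivalent to a $\m C$-formula. Sorting both lists by insertion, with one use of CONNEX for each comparison, proves $\bigvee_\rho\Gamma_\rho^\all$.

Fix $\rho$, and let $\pi$ range over the ways of cutting each of its two lists into at most $h$ intervals. Let $\eta_\pi$ be the conjunction, over all the intervals, of the implication from the last member to the first. Let $\theta_\pi$ result from $\theta$ by replacing each member of an interval by the first member. Treating the $x_i$ and $y_i$ as variables, we have in $L$
\begin{equation}\label{cuts}
\Gamma_\rho\wedge\eta_\pi\ra(\theta\lra\theta_\pi),
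\qquad
\Gamma_\rho\ra\bigvee_\pi\eta_\pi .
\end{equation}
The first formula is replacement of equivalents. For the second, take a valuation in $H$ and pass to the quotient by the filter generated by the value of $\Gamma_\rho$. There each list is non-decreasing and takes at most $h$ values. So some $\eta_\pi$ has value $1$ in the quotient, which means that $\Gamma_\rho\leq\eta_\pi$ in $H$.

From $\bigvee_\rho\Gamma_\rho^\all$ and (\ref{cuts}) we obtain
\[
\theta^\all\lra\bigvee_\rho\Big(\Gamma_\rho^\all\wedge\bigwedge_\pi(\eta_\pi\ra\theta_\pi)^\all\Big),
\qquad
\theta^\some\lra\bigvee_\rho\Big(\Gamma_\rho^\all\wedge\bigvee_\pi(\eta_\pi\wedge\theta_\pi)^\some\Big).
\]
Only endpoints of intervals occur in $\eta_\pi$ and $\theta_\pi$, at most $2h$ from each list. So both right-hand sides are equivalent to $\m C$-formulas.
\end{proof}

For the converse, and again in the next section, we use finite models in which CONNEX holds automatically.

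\begin{definition}
A \emph{graded model} is given by a finite poset $S$ of stages, a number $m$, and a nonempty set $\m X$ of monotone functions $S\to\{0,\dots,m\}$. At every stage its worlds are a \emph{centre} $w$ and $v_0,\dots,v_m$. The neighbourhoods of $w$ are the elements of $\m X$, and the $v_i$ have none. At stage $s$ the members of $X$ are $v_0,\dots,v_{X(s)}$. At each $v_i$ the values of the atoms do not depend on the stage, and for $j\leq m$ the atom $p_j$ holds at $v_i$ iff $i=j$. At the centre an atom may hold on any upset of $S$. We write $P_i$ for $p_i^\bullet$, so that $P_i$ holds at $(s,X)$ iff $X(s)\geq i$.
\end{definition}

\begin{lemma}\label{graded}
In a graded model:
\begin{enumerate}[(a)]
\item The value of a sentence at $v_i$ does not depend on the stage. It is computed by truth tables, with every $\theta^\all$ true and every $\theta^\some$ false.
\item $\alpha^\bullet$ is equivalent to $P_i$ for the least $i$ such that $\alpha$ holds at $v_i$, or to $\bot$ if there is none. Likewise $\alpha^\ast$ is equivalent to $\neg P_i$ for the least $i$ such that $\alpha$ fails at $v_i$, or to $\top$ if there is none.
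\item $\theta^\all$ holds at $(s,w)$ iff $\theta$ holds at $(s,X)$ for all $X\in\m X$, and $\theta^\some$ holds there iff $\theta$ holds at $(s,X)$ for some $X\in\m X$.
\item CONNEX holds. If $\m X$ is linearly ordered pointwise and $L$ is valid on $S$, the model is a model of $\iV(L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (a) holds because $v_i$ has no neighbourhoods and a fixed valuation. Item (b) follows from (a): with $i$ as stated, $\alpha^\bullet$ holds at $(s,X)$ iff $X(s)\geq i$, and $\alpha^\ast$ holds there iff $X(t)<i$ for all $t\geq s$. Item (c) follows from persistence, as $\m X$ is the same at all stages. For (d), the conditions $P_i$ and $\bot$ form a chain under implication, and so do the conditions $\neg P_i$ and $\top$. So (b) gives CONNEX. Every neighbourhood contains $v_0$, and $X\leq Y$ makes $X\subseteq Y$ forced. The instances of $L$ hold because $L$ is valid on $S$.
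\end{proof}

Given at most $k$ sentences, group the $v_i$ according to which of them they satisfy. The least indices of the groups are the \emph{thresholds} of these sentences. There are at most $2^k$ thresholds. If the $v_i$ that satisfy $\alpha$ form a union of groups, then the indices in lemma \ref{graded}(b) are thresholds.

We consider three orders on $\{0,\dots,m\}$. The \emph{chain} is the usual order. In the \emph{fork}, $0$ is least and the other points are pairwise incomparable. In the \emph{diamond}, $0$ is least, $m$ is greatest, and the other points are pairwise incomparable. We use the following form of Maksimova's theorem on pretabular logics \cite{Maksimova}; see also \cite[Chapter 12]{CZ}. \emph{An intermediate logic that is not tabular is valid on all finite chains, or on all finite forks, or on all finite diamonds.}

\begin{lemma}\label{nontabular}
If $L$ is not tabular, then for no $k$ do the PUC connectives of arity at most $k$ form a basis for $\iV(L)$.
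\end{lemma}

\begin{proof}
Put $m=2^k+3$, and let $S$ be $\{0,\dots,m\}$ with one of the three orders on which $L$ is valid. Define $F(s)=s$ and, for $2\leq j\leq m-1$,
\[
X_1(s)=\begin{cases}2&\text{if }s=1,\\ s&\text{otherwise,}\end{cases}
\qquad
X_j(s)=\begin{cases}s-1&\text{if }2\leq s\leq j,\\ s&\text{otherwise.}\end{cases}
\]
These functions are monotone, and $X_{m-1}\leq\dots\leq X_2\leq F\leq X_1$. For $1\leq j\leq m-1$, the range of $X_j$ omits exactly $j$. Let $\m M^-$ be the graded model with neighbourhoods $X_1,\dots,X_{m-1}$, and let $\m M^+$ have $F$ as well, with the same valuation. Both are models of $\iV(L)$.

The condition $P_i\ra P_{i+1}$ holds at $(0,X)$ iff $i$ is not in the range of $X$. Hence
\[
\delta=\Big(\bigvee_{i=1}^{m-1}(P_i\ra P_{i+1})\Big)^\all
\]
holds at $(0,w)$ in $\m M^-$ and fails there in $\m M^+$.

Let $2\leq j\leq m-1$, and let $\theta$ be a propositional combination of the $P_i$ with $i\neq j$. We claim that, at every stage $s$, the value of $\theta$ at $F$ equals its value at $X_1$ or at $X_j$. If $s$ is neither $0$ nor $1$, then $F$ and $X_1$ coincide on the stages above $s$. If $s$ is $0$ or $1$, identify the values $j-1$ and $j$, which satisfy the same $P_i$ with $i\neq j$, and compare $F$ with $X_j$.
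\begin{itemize}
\item In the chain, the two sequences of values from $s$ on become equal after deleting adjacent repetitions.
\item In the fork and the diamond, the two functions agree at $0$, $1$ and $m$, and they take the same set of values on the antichain $\{1,\dots,m-1\}$.
\end{itemize}
In each case the two propositional Kripke models are bisimilar at $s$, which proves the claim. By lemma \ref{graded}(c), each of $\theta^\all$ and $\theta^\some$ has the same value in $\m M^-$ as in $\m M^+$.

We now show by induction that every formula built from PUC connectives of arity at most $k$ has the same value in both models. At the $v_i$ this is lemma \ref{graded}(a). At the centre, the only nontrivial case is $\gamma(\alpha_1,\dots,\alpha_k)$, where $\gamma$ is a sentence in $k$ atoms. This is a propositional combination of the $\alpha_l$ and of sentences $\theta^\all$ and $\theta^\some$. Each such $\theta$ is a propositional combination of conditions $\beta^\bullet$ and $\beta^\ast$, where, by lemma \ref{graded}(a), the value of $\beta$ at $v_i$ is determined by those of $\alpha_1,\dots,\alpha_k$. So $\theta$ is equivalent, in both models, to the same combination of the $P_i$ with $i$ a threshold of $\alpha_1,\dots,\alpha_k$. Since $m-2>2^k$, some $j\in\{2,\dots,m-1\}$ is not a threshold. The claim and the induction hypothesis complete the step. Hence no such formula is equivalent to $\delta$.
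\end{proof}

\begin{theorem}\label{second}
For an intermediate logic $L$, the following are equivalent:
\begin{enumerate}[(a)]
\item $L$ is tabular;
\item $\iV(L)$ has a finite basis of PUC connectives;
\item $\iV(L)$ has a basis of PUC connectives of bounded arity.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{tabular} gives (a)$\Rightarrow$(b), the implication (b)$\Rightarrow$(c) is trivial, and lemma \ref{nontabular} gives (c)$\Rightarrow$(a).
\end{proof}

In particular $\iV$ has no finite basis of PUC connectives, and it does not acquire one over G\"odel--Dummett logic.

\section{Axioms for the Total Order}

The calculi of \cite{PUC,iPUC} express nesting with neighbourhood variables and inclusion formulas. Classically these can be avoided. Take the normal modal axioms and rules for the labels, together with $\top^\bullet$ and CONNEX. They yield Lewis' axioms for $\cp$. They also yield the reduction of lemma \ref{classical}, because CONNEX selects a strongest $\alpha_i^\bullet$. By Lewis' completeness theorem for $\boldsymbol V$ \cite[Chapter 6]{Lewis}, they prove every classically valid sentence. We show that there is no such list of schemata for the intuitionistic systems.

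\begin{definition}
A \emph{schema} is built like a sentence or a condition, but from \emph{letters} instead of atoms. There are letters for sentences and letters for conditions, and an \emph{instance} replaces them uniformly by formulas of the right kind. A \emph{rule} has schemata as its premises and conclusion; an axiom schema is a rule without premises. A rule \emph{preserves truth} in a model if, for each instance whose premises hold everywhere in the model, the conclusion does too. It is \emph{sound} if it preserves truth in every model of $\iV$.
\end{definition}

Every schema whose instances are theorems of $\iV$ is sound. So are modus ponens, the necessitation and monotonicity rules for the labels, and Lewis' rule from $\alpha\ra\beta$ to $\beta\cp\alpha$.

We construct a model with two neighbourhoods. One inclusion between them fails at an early stage and the other fails much later. With few letters one cannot keep track of which neighbourhood is which over the stages in between.

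\begin{definition}
Let $n\geq5$ be odd and let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_{n-1})\in\{0,1\}^{n-1}$. The \emph{ladder} $\Lambda_\varepsilon$ has the points $(i,a)$, with \emph{level} $i\in\{1,\dots,n\}$ and $a\in\{0,1\}$, and the strict order
\[
(i,a)<(j,b)\quad\text{iff}\quad j\geq i+2,\ \text{ or }\ j=i+1\text{ and }(a=1\text{ or }b=\varepsilon_i).
\]
Put $\lambda(i,a)=i$, except that $\lambda(1,1)=0$ and $\lambda(n,1)=n+1$.

The poset $S_\varepsilon$ consists of $\Lambda_\varepsilon$, as an upset, and a chain $s_1<\dots<s_n$. For a point $y$ of the ladder, $s_i<y$ iff $(i,0)<y$. For $e=0,1$, let $\pi_e:S_\varepsilon\to\Lambda_\varepsilon$ be the identity on the ladder, with
\[
\pi_e(s_i)=\big(i,\ (e+\varepsilon_1+\dots+\varepsilon_{i-1})\bmod 2\big).
\]
An \emph{$\varepsilon$-model} is a graded model on $S_\varepsilon$ with $m=n+1$ and the two neighbourhoods $X_e=\lambda\circ\pi_e$.
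\end{definition}

The stages strictly above $s_i$, for $i<n$, are $s_{i+1}$, the point $(i+1,\varepsilon_i)$, and all $s_j$ and $(j,b)$ with $j\geq i+2$. If $\pi_e(s_i)=(i,0)$, then $\pi_e(s_{i+1})=(i+1,\varepsilon_i)$. If $\pi_e(s_i)=(i,1)$, then $\pi_e(s_{i+1})=(i+1,1-\varepsilon_i)$. In both cases $\pi_e$ maps the stages above $s_i$ onto the points above $\pi_e(s_i)$. So $\pi_e$ is a p-morphism and, $\lambda$ being monotone, $X_e$ is monotone.

Regard $\Lambda_\varepsilon$ as a propositional Kripke model in which $P_j$ holds at $y$ iff $\lambda(y)\geq j$. By lemma \ref{graded}(b), every condition $\theta$ is equivalent in an $\varepsilon$-model to a propositional combination of the $P_j$. It therefore \emph{defines} an upset $U$ of the ladder, in the sense that $\theta$ holds at $(s,X_e)$ iff $\pi_e(s)\in U$.

\begin{lemma}\label{parity}
If $\varepsilon_1+\dots+\varepsilon_{n-1}$ is odd, every $\varepsilon$-model is a model of $\iV$.
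\end{lemma}

\begin{proof}
The functions $X_0$ and $X_1$ differ only at $s_1$ and $s_n$. We have $X_0(s_1)=1$ and $X_1(s_1)=0$. If the sum is odd, then $X_0(s_n)=n+1$ and $X_1(s_n)=n$. So $X_1\leq X_0$, and lemma \ref{graded}(d) applies.
\end{proof}

\begin{lemma}\label{definable}
Every upset of $\Lambda_\varepsilon$ is defined by a propositional combination of the $P_j$.
\end{lemma}

\begin{proof}
Put $\ell_1=\top$, $\ell_i=P_i$ for $2\leq i\leq n$, and $\ell_{n+1}=\bot$. Then $\ell_i$ holds exactly on the levels $\geq i$. By downward recursion define
\begin{align*}
H_n&=\neg P_{n+1}, & D_{i,0}&=(\ell_i\wedge H_i)\ra\ell_{i+1},\\
H_i&=D_{i+1,\,1-\varepsilon_i}\quad(i<n), & D_{i,1}&=\ell_i\ra(H_i\vee\ell_{i+1}).
\end{align*}
We claim that $H_i$ holds at $(i,0)$ and fails at $(i,1)$, and that $D_{i,a}$ fails exactly at the points $y\leq(i,a)$. The first assertion is clear for $i=n$, and for each $i$ it implies the second. The second for $i+1$ implies the first for $i$, because $(i+1,1-\varepsilon_i)$ lies above $(i,1)$ and not above $(i,0)$. An upset $U$ is now defined by the conjunction of the $D_{i,a}$ with $(i,a)\notin U$.
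\end{proof}

From now on $\Lambda$, $S$ and the $H_i$ refer to $\varepsilon=(1,\dots,1)$, and $\m M$ is a fixed $\varepsilon$-model for this sequence. Thus $H_i=(\ell_{i+1}\wedge H_{i+1})\ra\ell_{i+2}$ for $i<n$. Put
\[
\chi_n=\Big(\bigwedge_{i=2}^n(P_i^\some\ra P_i^\all)\ \wedge\ (P_1\wedge H_1)^\some\Big)\ra(P_1\vee H_1)^\all .
\]

\begin{lemma}\label{chi}
The sentence $\chi_n$ is a theorem of $\iP$, and it fails at $(s_1,w)$ in $\m M$.
\end{lemma}

\begin{proof}
We reason in $\iP$ about the neighbourhoods of a world that satisfies the antecedent. By its first part, $\ell_i(N)\lra\ell_i(M)$ for all $i$ and any two of them. Suppose that $N\subseteq M$. Then $P_j(N)\ra P_j(M)$ for all $j$, and so $H_n(M)\ra H_n(N)$. Each passage from $H_{i+1}$ to $H_i$ reverses the direction of this implication. Since $n-1$ is even, $H_1(M)\ra H_1(N)$.

Now let $A$ satisfy $P_1\wedge H_1$, and let $B$ be any neighbourhood of the same world. If $A\subseteq B$, then $P_1(B)$. If $B\subseteq A$, then $H_1(B)$. By nesting, $\chi_n$ follows.

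In $\m M$, the points $\pi_0(s)$ and $\pi_1(s)$ have the same level for every $s$. So $P_i^\some\ra P_i^\all$ holds for $2\leq i\leq n$. Both $P_1$ and $H_1$ hold at $\pi_0(s_1)=(1,0)$, and neither holds at $\pi_1(s_1)=(1,1)$. So $\chi_n$ fails at $(s_1,w)$.
\end{proof}

For $2\leq i\leq n-2$, call an upset of $\Lambda$ \emph{flat at $i$} if membership in it is constant on each of
\[
B_1=\{(i,0),(i,1),(i+1,1)\}\quad\text{and}\quad B_2=\{(i+1,0),(i+2,1)\}.
\]

\begin{lemma}\label{flat}
The upsets that are flat at $i$ form a Heyting subalgebra of the upsets of $\Lambda$. Any given upset is flat at all but at most four values of $i$.
\end{lemma}

\begin{proof}
Only closure under implication needs proof. Let $Z$ consist of the levels $\geq i+3$. For $y\in B_1$, the set of points $\geq y$ meets both $B_1$ and $B_2$, and its remaining part is $Z\cup\{(i+2,0)\}$. For $y\in B_2$, it meets $B_2$ but not $B_1$, and its remaining part is $Z$. So, for flat $U$ and $U'$, whether some point $\geq y$ lies in $U\setminus U'$ is constant for $y\in B_1$ and constant for $y\in B_2$.

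For the second assertion, let $j$ be the least level that a nonempty upset meets. The upset contains all levels $\geq j+2$. So it is flat at $i$ unless $j-2\leq i\leq j+1$.
\end{proof}

\begin{lemma}\label{twist}
If $n=4(k+2^k)+5$, every sound rule with at most $k$ letters preserves truth in $\m M$.
\end{lemma}

\begin{proof}
Fix such a rule and a substitution $\tau$ for its letters. All schemata below use only these letters. For a condition schema $\theta$, let $U(\theta)$ be the upset of $\Lambda$ defined by $\tau\theta$ in $\m M$. For a sentence schema $\alpha$, let $V(\alpha)$ be the set of stages at which $\tau\alpha$ holds at the centre, and let $I(\alpha)$ be the set of those $v_j$ at which it holds. Let $J$ be the set of thresholds of the sentences substituted for the sentence letters. By lemma \ref{graded}, these values obey the following recursion.
\begin{enumerate}[(i)]
\item The propositional connectives act on $U$ and $V$ as the Heyting operations on upsets of $\Lambda$ and of $S$. They act on $I$ as Boolean operations.
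\item $U(\alpha^\bullet)$ and $U(\alpha^\ast)$ are defined by conditions of the form $\bot$, $\top$, $P_j$ or $\neg P_j$ with $j\in J$. These conditions depend only on $I(\alpha)$.
\item $V(\theta^\all)$ consists of $U(\theta)$ and those $s_j$ for which both points of level $j$ lie in $U(\theta)$. For $V(\theta^\some)$, one such point suffices. The set $I(\theta^\all)$ contains every $v_j$, and $I(\theta^\some)$ is empty.
\end{enumerate}

Consider the upsets $U(x)$ for the condition letters $x$, the upsets $V(x)\cap\Lambda$ for the sentence letters $x$, and the upsets defined by the $P_j$ with $j\in J$. There are at most $k+2^k$ of them, and there are $n-3>4(k+2^k)$ possible values of $i$. By lemma \ref{flat} we can fix an $i$ at which all of them are flat. Since $\Lambda$ is an upset of $S$, intersection with $\Lambda$ preserves the Heyting operations. So lemma \ref{flat} and (i)--(iii) show that all the sets $U(\theta)$ and $V(\alpha)\cap\Lambda$ are flat at $i$. In particular,
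\begin{equation}\label{blind}
\text{no $U(\theta)$, no $V(\alpha)$ and no $P_j$ with $j\in J$ distinguishes $(i,0)$ from $(i,1)$.}
\end{equation}

Let $\varepsilon'$ have $\varepsilon'_{i-1}=0$ and all other entries $1$. The posets $S$ and $S_{\varepsilon'}$ have the same elements. Their only difference is that $(i-1,0)$ and $s_{i-1}$ lie below $(i,0)$ in the new order, in place of $(i,1)$. So an upset of $S$ that does not distinguish these two points is also an upset of $S_{\varepsilon'}$, and the implication between two such upsets is the same in both orders. The same holds for the two ladders.

We choose an $\varepsilon'$-model $\m M'$ and a substitution $\tau'$ as follows. For a sentence letter $x$, let $\tau'x$ be a fresh atom, true at the centre on $V(x)$ and true at exactly the $v_j$ in $I(x)$. For a condition letter $x$, let $\tau'x$ define $U(x)$ in $\Lambda_{\varepsilon'}$, as lemma \ref{definable} allows. The values of schemata under $\tau'$ in $\m M'$ obey the recursion (i)--(iii) for the new orders. The order enters this recursion only through implication, including the negations in (ii). By (\ref{blind}) and induction, every schema has the same values $U$, $V$, $I$ under $\tau'$ in $\m M'$ as under $\tau$ in $\m M$.

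These values determine whether an instance holds everywhere. So, if the $\tau$-instances of the premises hold everywhere in $\m M$, their $\tau'$-instances hold everywhere in $\m M'$. The entries of $\varepsilon'$ have the odd sum $n-2$, so $\m M'$ is a model of $\iV$ by lemma \ref{parity}. By soundness, the $\tau'$-instance of the conclusion holds everywhere in $\m M'$. Hence its $\tau$-instance holds everywhere in $\m M$.
\end{proof}

\begin{theorem}\label{third}
For every $k$, some theorem of $\iP$ cannot be derived by sound rules with at most $k$ letters each. Hence no set of sentences and conditions between $\iP$ and $\iV$ is axiomatized by sound rules in a bounded number of letters. In particular, none is axiomatized by finitely many schemata together with modus ponens, necessitation and monotonicity.
\end{theorem}

\begin{proof}
Take $n=4(k+2^k)+5$. By lemma \ref{twist}, everything derived by such rules holds everywhere in $\m M$. By lemma \ref{chi}, the theorem $\chi_n$ does not.
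\end{proof}

\section*{Conclusions}

Lewis' axioms can be derived without the classical absurd rule once connexity is postulated, as \cite{iPUC} shows. His economy of primitives does not survive. With nesting alone, no intermediate propositional logic short of classical logic gives a finite basis. With connexity, a finite basis of PUC connectives exists exactly for the tabular logics.

The authors of \cite{iPUC} also concluded that a constructive treatment has to represent the order of the neighbourhoods explicitly. Theorem \ref{third} gives this a precise form. Finitely many sound variable-free rules never capture the consequences of nesting, even with the help of CONNEX, testimonials and believers.

We leave two questions open. For which $L$ does $\iP(L)$ have an axiomatization in a bounded number of letters? Does theorem \ref{second} remain true when connectives outside the PUC language are admitted?

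\end{document}
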